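# An $O(\sqrt{\log n})$-approximation for the minimum linear arrangement problem in close to linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $\varepsilon>0$, we give a randomized $O(\sqrt{\log n})$-approximation for minimum linear arrangement that runs in expected time $\tilde O(m+n^{1+\varepsilon})$ on weighted undirected graphs. This improves the $O(\sqrt{\log n}\log\log n)$ ratio of Feige and Lee, and attains the recent ratio of Janfaza and Qaempanah without their quadratic-size reduction. The same arrangement approximates the $\ell_p$ norm of the prefix cuts within $O(p\sqrt{\log n})$, for all finite $p\ge1$ at once.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and positive edge weights $w$. For a bijection $\pi:V\to\{1,\dots,n\}$, called a *linear arrangement*, let $\kappa_\pi(z)$ be the weight of the edges leaving $\{u:\pi(u)\le\pi(z)\}$. The *minimum linear arrangement* (MLA) problem asks to minimize $\sum_{uv\in E}w(uv)|\pi(u)-\pi(v)|$, which equals $\|\kappa_\pi\|_1$.

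Rao and Richa [16] obtained an $O(\log n)$-approximation for MLA. Using the work of Arora, Rao, and Vazirani [5], Feige and Lee [11] and Charikar, Hajiaghayi, Karloff, and Rao [9] lowered the ratio to $O(\sqrt{\log n}\log\log n)$. Janfaza and Qaempanah [13] recently reached $O(\sqrt{\log n})$, deterministically, by a reduction to Min UnCut with $\binom n2$ variables and up to $m(n-2)$ constraints. All of these algorithms take at least quadratic time. The best ratio we know of in close to linear time is $O(\log^{3/2}n)$, from recursive bisection [14] with Sherman's separator algorithm [17]. We remove this gap.

**Theorem 1.1.** *For every fixed $\varepsilon>0$ there is a randomized algorithm, running in expected time $\tilde O(m+n^{1+\varepsilon})$, whose output $\pi$ satisfies the following with high probability. For all real $p\ge1$ and all arrangements $\sigma$,*
$$\|\kappa_\pi\|_p\le O\big(p\sqrt{\log n}\big)\cdot\|\kappa_\sigma\|_p ,$$
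*where the hidden constant depends only on $\varepsilon$.*

For $p=1$ the ratio equals that of [13]. The advances over [13] are the running time and the simultaneous guarantee for all $p$. The ratio and time for MLA now match those of [12, 17] for sparsest cut. We claim nothing new for cutwidth, which is the case $p=\infty$.

We apply the tournament method of [13] to only a few terminals, and tie the other vertices to these terminals using the expander decompositions of Henzinger, Münk, and Räcke [12]. Each step loses a factor of $\sqrt{\log n}$, so composing them directly would lose $\log n$. The main new ingredient is Lemma 2.5. It reduces the task of shrinking blocks by a factor $k$ to that of shrinking them by $\sqrt k$, in such a way that the losses add and form convergent series.

## 2 The algorithm

Logarithms are binary, and "with high probability" means with probability $1-n^{-C}$ for any desired constant $C$. Let $\eta$ be a sufficiently small constant multiple of $\min(\varepsilon,1)$, and assume that $n$ is large. A computation on $G[S]$ is *fast* if its expected time is $n^{O(\eta)}$ times the size of $G[S]$, with an absolute constant in the exponent.

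In time $\tilde O(m)$ we sparsify $G$ to $O(n\log n)$ edges, preserving all cuts within a factor of 2 with high probability [6]. We then round the weights up to multiples of $w_{\max}/n^3$. This adds at most $w_{\max}/n$ to each cut, and hence at most $w_{\max}\le\|\kappa_\pi\|_p$ to each $\|\kappa_\pi\|_p$. So we may assume that $m=O(n\log n)$ and that the weights are integers in $[1,n^3]$.

Consider an ordered partition of $S\subseteq V$ into *blocks*. An edge of $G[S]$ *spans* a vertex $z$ if its ends lie in different blocks and the block of $z$ lies between these two, inclusively. The *load* of $z$ is the weight of the edges that span it, and the *width* is the maximum load. Restricting an ordered partition to a subset does not increase loads. If a block is replaced by an ordered partition of that block, the new load of each of its vertices is at most the sum of its two loads, and no other load increases.

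The *cuts* of an integer-valued function $x$ on the vertices of a graph are the sets $\{v:x(v)\le t\}$, $t\in\mathbb Z$. Their weights sum to $\operatorname{cost}(x)=\sum_{uv}w(uv)|x(u)-x(v)|$.

Given $x:S\to\mathbb Z$ and $\Lambda>0$, break $\mathbb Z$ between $t$ and $t+1$ whenever the cut at $t$ weighs at most $\Lambda$ in $G[S]$. The nonempty preimages of the resulting intervals form an ordered partition $\mathcal P(x,\Lambda)$. As in [16], an edge that spans a block crosses one of the two adjacent cuts. Thus, if block $B$ comes from an interval of $e_B+1$ integers, then
$$\operatorname{width}\mathcal P(x,\Lambda)\le2\Lambda,\qquad \sum_Be_B\le\operatorname{cost}(x)/\Lambda. \tag{1}$$

Our first tool arranges most of a small set of terminals, and is proved in Section 3. A related terminal problem has an $O(\log K)$-approximation [10].

**Theorem 2.1.** *Let $G'=(V',E')$ be a weighted graph of size $n^{O(1)}$ with $K$ distinguished vertices, called terminals. Suppose that the weights and $\lambda>0$ are, after a common scaling, integers bounded by $n^{O(1)}$. In expected time $(K+2)^{O(1)}n^{o(1)}(|V'|+|E'|)$ one can find a set $J$ of terminals and a function $x:V'\to\mathbb Z$ with the following properties.*

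1. *$\operatorname{cost}(x)\le C_0\lambda K\sqrt{\log(K+2)}$, where $C_0$ is an absolute constant.*
2. *No integer is the value of more than two terminals of $J$.*
3. *If some $y:V'\to\mathbb Z$ has all cuts of weight at most $\lambda$ and takes at least $K-r$ distinct values on the terminals, then $|J|\ge K-4r$.*

A graph is a *$\phi$-expander* if each of its cuts weighs at least $\phi$ times the number of vertices on the smaller side. Our second tool is the following.

**Theorem 2.2** ([12, Theorem 1], with unit vertex weights). *Given $\phi>0$ and a connected graph with $q$ vertices, $m'$ edges and polynomially bounded weights, one can find in expected time $\tilde O(m'+q^{1+\eta})$ a possibly empty set $Y$ of at most $q/2$ vertices such that, with high probability:*

1. *The edges leaving $Y$ weigh at most $O(\sqrt{(\log q)/\eta})\cdot\phi|Y|$.*
2. *If $|Y|<\gamma q$, where $\gamma=\Omega(1/\log^5q)$, then the vertices outside $Y$ induce a $\phi$-expander.*

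We use this theorem only with $q\ge n^\eta$, so we may assume that all calls succeed. Let $\alpha=O(\sqrt{\log n})$ bound the factor in item 1. All numerical parameters below have polynomially bounded numerators and denominators.

**Corollary 2.3.** *Let $|S|=s\ge n^{3\eta}$, $k=2^\ell\le n^\eta$ and $\phi>0$. A fast algorithm partitions $S$ into pieces so that the edges between pieces weigh at most $\alpha\phi s\ell$, and every piece with more than $s/k$ vertices induces a $\phi$-expander.*

*Proof.* Start with $S$, and repeatedly process any unmarked piece $C$ with $|C|>s/k$. If $G[C]$ is disconnected, split it into components. Otherwise apply Theorem 2.2, split $C$ into $Y$ and $C\setminus Y$, and mark $C\setminus Y$ if $|Y|<\gamma|C|$. Each vertex belongs to $Y$ at most $\ell$ times, which gives the weight bound. Each call shrinks the unmarked pieces by a factor $1-\gamma$, so the recursion has polylogarithmic depth. $\square$

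For the analysis, fix an arbitrary arrangement $\sigma$, unknown to the algorithm. Given $S$ and $\lambda$, call $z\in S$ *light* if $\kappa_\sigma(z)\le\lambda$, and let $h(S,\lambda)$ count the vertices of $S$ that are not light. Define
$$y(v)=|\{z\in S: z\text{ is light and }\sigma(z)<\sigma(v)\}|\qquad(v\in S). \tag{2}$$
Light vertices receive distinct values. Every nontrivial cut of $y$ is an initial segment of $S$, in the order $\sigma$, that ends at a light vertex. It therefore weighs at most $\lambda$ in $G[S]$.

**Lemma 2.4.** *If $|S|=s<n^{3\eta}$, a fast algorithm finds an ordered partition of $S$ of width $O(\lambda\sqrt{\log n})$ in which at most $s/50+12h(S,\lambda)$ vertices lie in blocks of size greater than 2.*

*Proof.* Apply Theorem 2.1 to $G[S]$ with every vertex a terminal. By (2), $|S\setminus J|\le4h(S,\lambda)$. Return $\mathcal P(x,\Lambda)$ with $\Lambda=200C_0\lambda\sqrt{\log(s+2)}$, so that $\sum_Be_B\le s/200$. Each block satisfies $|B|\le2(e_B+1)+|B\setminus J|$. If $|B|\ge3$, then $e_B+|B\setminus J|\ge1$, and so $|B|\le4e_B+3|B\setminus J|$. Sum over these blocks. $\square$

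We turn to large sets. Let $\ell_1$ be a sufficiently large absolute integer constant.

**Lemma 2.5.** *Let $|S|=s\ge n^{3\eta}$, let $k=2^\ell\le n^\eta$ with $\ell\ge\ell_1$ an integer, and let $1\le L\le\ell$ and $\lambda>0$. A fast algorithm finds an ordered partition of $S$, and a set $F_B$ of edges inside each block $B$, with the following properties.*

1. *The width is $O(L\sqrt\ell\,\lambda)$.*
2. *$\sum_B|B|\,w(F_B)\le\alpha\ell^6\lambda s$.*
3. *At most $14s/L+4h(S,\lambda)$ vertices lie in components of size greater than $s/k$ of the graphs $G[B]-F_B$.*

*Proof.* Put $b_i=2^is/k$. For $1\le i\le\ell$, apply Corollary 2.3 with $\phi_i=\ell^4\lambda/b_i$, and let $F_i$ be the set of edges between pieces. Then
$$b_i\,w(F_i)\le\alpha\ell^5\lambda s. \tag{3}$$
Call a piece with more than $s/k$ vertices a *core*. The *index* $i(v)$ of a vertex is the least $i$ such that $v$ lies in a core of the $i$th partition, if there is such an $i$. Vertices that have the same index $i$ and the same core in the $i$th partition form a *group*. There are at most $k$ groups of each index.

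Let $g=\lfloor s/k^3\rfloor\ge1$ and $\psi_i=\phi_i/\ell$. We extend $G[S]$ to a graph $G'$. For each group $T$, of index $i$, add a *hub* and $\lfloor|T|/g\rfloor$ new terminals. Join the hub to each vertex of $T$ with weight $\psi_i$, and to each of these terminals with weight $g\psi_i$. Assign $g$ vertices of $T$ to each terminal, disjointly, and write $t(v)$ for the terminal of $v$. The number of terminals is $K\le s/g\le2k^3$. Apply Theorem 2.1 to $G'$ with parameter $4\lambda$. It returns $J$ and $x$ with
$$\operatorname{cost}(x)\le\beta\lambda s/g,\qquad\text{where }\beta=8C_0\sqrt\ell\le\ell. \tag{4}$$

We first show that $K-|J|\le4h(S,\lambda)/g$, by extending the function $y$ of (2) to $G'$. Give the hub of $T$ a median of the values of $y$ on $T$. List $T$ in the order $\sigma$ and divide it into consecutive runs of $g$ vertices, one run per terminal, leaving the remainder at the end. Give each terminal the value of a vertex in its run, choosing a light vertex if possible. At most $h(S,\lambda)/g$ runs have no light vertex, so the terminals take at least $K-h(S,\lambda)/g$ distinct values.

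Consider a cut of $y$, and a group $T$ of index $i$. Let $\mu_T$ be the number of vertices of $T$ on the side opposite to its hub. These vertices form an initial or final segment of $T$, so they meet at most $\lceil\mu_T/g\rceil$ runs. The edges at the hub therefore contribute at most $\psi_i(2\mu_T+g)$ to the cut.

Since the hub is at a median, both sides of the cut contain at least $\mu_T$ vertices of the core of $T$. The cores of the $i$th partition are disjoint $\phi_i$-expanders, and the cut weighs at most $\lambda$ in $G[S]$. Hence $\sum_T\mu_T\le\lambda/\phi_i$, summing over the groups of index $i$. Also $\phi_ikg\le\ell^4\lambda/k\le\lambda$. These groups thus contribute at most $(2\lambda+\phi_ikg)/\ell\le3\lambda/\ell$. Summing over $i$, the cut weighs at most $4\lambda$ in $G'$, and item 3 of Theorem 2.1 gives the bound on $K-|J|$.

The algorithm returns $\mathcal P(x|_S,L\beta\lambda)$. By (1) and (4), item 1 holds and $\sum_Be_B\le s/(gL)$. If $|B|\le s/k$, let $F_B$ be empty. Otherwise choose $i\in\{1,\dots,\ell\}$ with $b_{i-1}<|B|\le b_i$, and let $F_B$ consist of the edges of $F_i$ inside $B$. Summing (3) over $i$ gives item 2.

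For item 3, suppose that $v$ lies in a component of $G[B]-F_B$ of size greater than $s/k$. For the $i$ just chosen, this component is contained in a core of the $i$th partition. So $v$ has an index, and $b_{i(v)}\le b_i<2|B|$. We count such vertices in four cases, placing each vertex in the first case that applies.

1. The vertex is not assigned to a terminal. There are at most $gk\ell\le s/L$ such vertices.

2. We have $t(v)\notin J$. There are at most $g(K-|J|)\le4h(S,\lambda)$ such vertices.

3. The distance $D_v=|x(v)-x(t(v))|$ exceeds $b_{i(v)}/(gL)$. The triangle inequality through the hubs gives $\sum_v\psi_{i(v)}D_v\le\operatorname{cost}(x)$, where the sum is over assigned vertices. By (4), $\sum_vgD_v/b_{i(v)}\le\beta s/\ell^3\le s/L^2$. So there are at most $s/L$ such vertices.

4. We have $t(v)\in J$ and $D_v<2|B|/(gL)$. Then $x(t(v))$ lies in a set, determined by $B$, of at most $e_B+1+4|B|/(gL)$ integers. Each integer accounts for at most two terminals of $J$, and hence for at most $2g$ vertices. At most $k$ blocks have size greater than $s/k$, so the total is at most $2s/L+2gk+8s/L\le12s/L$. $\square$

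Removing the edges $F_B$ immediately would be too expensive. We remove them only after $B$ has been shrunk by a further factor of $\sqrt k$, which outweighs the factor $\ell^6$.

**Theorem 2.6.** *There is an integer $k>n^{\eta/2}$ and a fast procedure that, given $A\subseteq V$ and $c>0$, returns an ordered partition of $A$ of width $O(c\sqrt{\log n})$. If*
$$\sqrt c\ \ge\ \frac1{|A|}\sum_{z\in A}\sqrt{\kappa_\sigma(z)}, \tag{5}$$
*then at most $|A|/2$ vertices lie in blocks of size greater than $\max(2,|A|/k)$.*

*Proof.* Let $k_0=1$. For $j\ge1$, let $\ell_j=2^{j-1}\ell_1$ and $k_j=2^{\ell_j}$. Let $N$ be the largest integer with $k_N\le n^\eta$, and set $k=k_N$. For $1\le j\le N$, put
$$L_j=200\min(j,N+1-j)^2,\qquad\lambda_j=L_j^2c,\qquad\theta_j=\alpha\ell_j^6L_j\lambda_j/k_{j-1}.$$
Then $L_j\le\ell_j$ and $\sum_j1/L_j\le1/60$. The procedure is $\mathrm{Split}(A,N)$, where $\mathrm{Split}(S,j)$ is defined as follows.

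1. If $j=0$, return the single block $S$.

2. Otherwise, if $|S|<n^{3\eta}$, return the partition of Lemma 2.4 with $\lambda=200^2c$.

3. Otherwise apply Lemma 2.5 with $k_j,L_j,\lambda_j$, and replace each block $B$ by $\mathrm{Split}(B,j-1)$. Then consider each resulting block $B'\subseteq B$ with $2<|B'|\le|B|/k_{j-1}$. If the edges of $F_B$ inside $B'$ weigh at most $\theta_j$, replace $B'$ by the components of $G[B']-F_B$, in any order.

The calls with a given $j$ act on disjoint sets, and so do all the calls that execute step 2. In particular, the procedure is fast. Since loads add, the width is at most
$$O(c\sqrt{\log n})+\sum_{j=1}^NO\big(L_j^3\sqrt{\ell_j}\,c\big)+\sum_{j=1}^N\theta_j .$$
The first sum is $O(c\sqrt{\ell_N})$, because $L_j\le200(N+1-j)^2$ and $\ell_j=2^{j-N}\ell_N$. The second is $O(\alpha c)$, because $\theta_j\le\alpha c\,\ell_j^9/k_{j-1}$ and $k_{j-1}=2^{\ell_j/2}$ for $j\ge2$. This proves the bound on the width.

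Say that $\mathrm{Split}(S,j)$ *loses* a vertex if it leaves that vertex in a block of size greater than $\max(2,|S|/k_j)$. Step 1 loses nothing. A vertex lost in step 3 is lost by the recursive call, or is counted in item 3 of Lemma 2.5, or lies in a block $B'$ that fails the weight test. The blocks that fail the test have total size at most
$$\frac1{\theta_j}\sum_B\frac{|B|}{k_{j-1}}\,w(F_B)\le\frac{|S|}{L_j}.$$
By (5) and Markov's inequality, $h(A,L^2c)\le|A|/L$ for every $L>0$. The number of vertices lost by $\mathrm{Split}(A,N)$ is therefore at most
$$\Big(\frac1{50}+\frac{12}{200}+\sum_j\frac{14+1+4}{L_j}\Big)|A|<\frac{|A|}2.\qquad\square$$

*Proof of Theorem 1.1.* Start with the single block $V$. In a *phase*, we subdivide every current block $S$ into blocks of size at most $\max(2,|S|/k)$. After $O(1/\eta)$ phases all blocks have size at most 2, and we order each of them arbitrarily to obtain $\pi$.

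A phase processes $S$ in rounds $t=0,1,\dots$. Let $A_t$ be the union of the blocks inside $S$ that are still too large. If $G[A_t]$ has no edges, split these blocks into singletons and put $c_t=0$. Otherwise apply Theorem 2.6 to $A_t$ with $c=n^{-2},2n^{-2},4n^{-2},\dots$, until at most half of $A_t$ is lost. Let $c_t$ be the last value tried. Replace each block inside $A_t$ by the restriction to it of the last partition found. Then $A_{t+1}\subseteq A_t$ and $|A_{t+1}|\le|A_t|/2$.

If $G[A_t]$ has an edge, the right side of (5) for $A=A_t$ is at least $1/n$. So in all cases
$$c_t\le2\Big(\frac1{|A_t|}\sum_{z\in A_t}\sqrt{\kappa_\sigma(z)}\Big)^2. \tag{6}$$
In particular, $O(\log n)$ values of $c$ suffice, and we abort if an error in Theorem 2.2 causes more to be needed. The expected time after sparsification is $n^{1+O(\eta)}\le n^{1+\varepsilon}$.

The phase increases the loads in $S$ by at most $O(\sqrt{\log n})\sum_tc_t\mathbf 1_{A_t}$. To bound this vector, list the numbers $\kappa_\sigma(z)^{p/2}$, $z\in S$, in nonincreasing order, and let $a_q$ be the mean of the first $q$. The sequence $a_q$ is nonincreasing. By (6) and Jensen's inequality, $c_t^p\le2^pa_{|A_t|}^2$. Moreover, $|A_t|\le2(|A_t|-|A_{t+1}|)$. Hardy's inequality, which here reads $\sum_qa_q^2\le4\sum_{z\in S}\kappa_\sigma(z)^p$, now gives
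$$\sum_tc_t^p|A_t|\le2^{p+1}\sum_qa_q^2\le2^{p+3}\sum_{z\in S}\kappa_\sigma(z)^p .$$
Write $\mathbf 1_{A_t}=\sum_{i\ge0}\mathbf 1_{A_{t+i}\setminus A_{t+i+1}}$. For fixed $i$, the sets $A_{t+i}\setminus A_{t+i+1}$ are disjoint and have size at most $2^{-i}|A_t|$. Thus
$$\Big\|\sum_tc_t\mathbf 1_{A_t}\Big\|_p\le\sum_{i\ge0}2^{-i/p}\Big(\sum_tc_t^p|A_t|\Big)^{1/p}\le32p\,\Big(\sum_{z\in S}\kappa_\sigma(z)^p\Big)^{1/p}.$$
Sum the $p$th powers over the blocks $S$ of a phase, and then use the triangle inequality over the phases. The final loads have $\ell_p$ norm $O(p\sqrt{\log n})\|\kappa_\sigma\|_p$.

Finally, $\kappa_\pi(z)$ is at most the load of $z$, plus $w(zz')$ if $z$ comes first in a block $\{z,z'\}$. Since $w(zz')\le\max(\kappa_\sigma(z),\kappa_\sigma(z'))$, these extra terms have norm at most $\|\kappa_\sigma\|_p$. Neither the algorithm nor the event that its subroutines succeed depends on $\sigma$ or $p$. $\square$

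## 3 Proof of Theorem 2.1

Number the terminals $1,\dots,K$. If $K\le1$, take $x$ constant and let $J$ contain all terminals. Otherwise we follow the outline of [13]: find one cut per terminal so that the cuts define a tournament, and then run QuickSort. To find the cuts quickly, we use a semidefinite program of size $K^{O(1)}$ and access the graph through flows, in the spirit of the expander flows of [5]. The first step is a standard use of multiplicative weights [15].

**Proposition 3.1.** *Let $H$ be a graph of size $M\le n^{O(1)}$ with capacities $w$ as in Theorem 2.1. Given $q$ pairs of distinct vertices and $U>0$, one can find in time $(q+1)^{O(1)}n^{o(1)}M$ one of the following:*

1. *a feasible multicommodity flow of total value $U$ between the pairs;*
2. *edge lengths $d_e\ge0$ with $\sum_ew_ed_e\le5U$ under which every pair is at distance at least 1.*

*Proof.* Keep multipliers $\nu_e$, initially 1. In each iteration, set the price of $e$ to $2U\nu_e/(w_e\sum_{e'}\nu_{e'})$. Round the prices up to inverse polynomial precision, so that their $w$-weighted sum is at most $3U$. For each pair separately, find a feasible flow that maximizes its *profit*, meaning its value minus its total price. This is a minimum-cost flow problem, which can be solved together with its dual in time $n^{o(1)}M$ [7]. The dual gives surcharges $z_e\ge0$ such that $\sum_ew_ez_e$ equals the profit, and the pair is at distance at least 1 under price plus surcharge.

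If the profits sum to at most $2U$, adding all surcharges to the prices gives the second outcome. Otherwise the flows together have value above $2U$, and total price below their value. Scale them down to total value $2U$. The resulting congestions $\rho_e$ (flow divided by capacity) satisfy $\rho_e\le q$ and $\sum_e\nu_e\rho_e\le\sum_e\nu_e$. Multiply each $\nu_e$ by $1+\rho_e/q$, which is at least $2^{\rho_e/q}$.

After $I=\lceil2q\log M\rceil$ iterations, $\sum_e\nu_e\le M\exp(I/q)$. Hence the average congestion of each edge is at most $\frac12+\frac1{\ln2}<2$. Half of the average flow gives the first outcome. $\square$

A semimetric $\delta$ has *negative type* if $\sqrt\delta$ is Euclidean. We use the following consequence of the techniques of [5], in which points at distance zero may be identified.

**Theorem 3.2** ([4, Theorem 2.1]; see [11, Theorem 2.3]). *There are constants $C_1\ge1$ and $p_0>0$ with the following property. Given a negative type metric $\delta$ on $q$ points and $\tau>0$, one can sample in polynomial time a set $W$ such that, whenever $\delta(a,b)\ge\tau$,*
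$$\Pr\big[a\in W\text{ and }\delta(b,W)\ge\tau/(C_1\sqrt{\log q})\big]\ge p_0 .$$

We build a symmetric graph $H$, as is done for Min UnCut in [1]. For each terminal $j$, take two copies $G_j^+$ and $G_j^-$ of $G'$. For $i\ne j$, identify terminal $i$ of $G_j^+$ with terminal $j$ of $G_i^-$, and call this vertex $(i,j)$. Let $Q$ be the set of these vertices. Exchanging $G_j^+$ with $G_j^-$ for all $j$ gives an automorphism $u\mapsto\bar u$ of $H$, which takes $(i,j)$ to $(j,i)$.

Let $\mathcal K_r$ be the convex set of negative type semimetrics $\delta\le1$ on $Q$ for which there are $o_1,\dots,o_K\ge0$ satisfying
$$\sum_io_i\le r,\qquad\delta\big((i,j),(j,i)\big)\ge1-o_i-o_j\quad(i\ne j).$$

Suppose that $y$ is as in item 3 of Theorem 2.1, where we may take $r$ to be an integer. On the copy of $v$ in $G_j^\pm$, define
$$\chi=\tfrac12\big(1\pm\operatorname{sign}(y(v)-y(j))\big).$$
This respects the identifications. The semimetric $\delta^*(a,b)=|\chi(a)-\chi(b)|$ lies in $\mathcal K_r$: take $o_i=0$ for one terminal of each value, and $o_i=1$ for the others. On each copy, $\chi$ is the average of the indicators of two sets, each a cut of $y$ or its complement. So $\sum_{uv}w(uv)|\chi(u)-\chi(v)|\le\Gamma$ in $H$, where $\Gamma=2K\lambda$. Consequently, a feasible flow that sends $f_{ab}$ units between each pair $a,b\in Q$ satisfies
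$$\langle f,\delta^*\rangle=\sum_{\{a,b\}}f_{ab}\,\delta^*(a,b)\le\Gamma. \tag{7}$$

Put $\Delta=1/(2C_1\sqrt{\log K^2})$ and $U=2\Gamma/\Delta$. For $r=0,1,\dots,K$ in turn, start from any $\delta\in\mathcal K_r$ and repeat the following step at most $\lceil8K^4/\Delta^2\rceil+1$ times. Apply Proposition 3.1 to the pairs with $\delta(a,b)\ge\Delta$. If it returns lengths, stop the whole search. If it returns a flow $f$, replace $\delta$ by the Euclidean projection of $\delta-(\Gamma/U^2)f$ onto $\mathcal K_r$.

When a flow is returned, $\langle f,\delta\rangle\ge\Delta U=2\Gamma$ and $\|f\|_2\le U$. If $y$ exists for the current $r$, then by (7) the step decreases $\|\delta-\delta^*\|_2^2$ by at least $\Gamma^2/U^2=\Delta^2/4$. The projection is a semidefinite program of size $K^{O(1)}$. Solving it to inverse polynomial accuracy, with a point of $\mathcal K_r$, preserves half of this decrease. Initially $\|\delta-\delta^*\|_2^2\le K^4$, so the search stops no later than the first $r$ for which $y$ exists. A constant $y$ works for $r=K$, so it always stops.

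Take the final $\delta$ and its numbers $o_i$, and let $J=\{i:o_i\le1/4\}$. Then $|J|\ge K-4r$, which proves item 3. If $|J|\le1$, take $x$ constant. Otherwise replace each length $d_e$ by $d_e+d_{\bar e}$, and let $d$ be the resulting shortest-path distance in $H$. This distance is invariant under $u\mapsto\bar u$. We have $\sum_ew_ed_e\le10U$, and $d(a,b)\ge1$ whenever $\delta(a,b)\ge\Delta$.

Let $Q_J=\{(i,j)\in Q:i,j\in J\}$. Every $a\in Q_J$ has $\delta(a,\bar a)\ge1/2$. Sample $W$ from Theorem 3.2 with $\tau=1/2$, and let
$$Z=\{a\in Q_J\cap W:\ \delta(\bar a,W)\ge\Delta\}.$$
Each $a\in Q_J$ lies in $Z$ with probability at least $p_0$. For $a,b\in Z$ we have $\delta(a,\bar b)\ge\Delta$, so $d(Z,\bar Z)\ge1$.

We round with a common random radius, as in [8]. Draw independent copies $Z_1,Z_2,\dots$ of $Z$ until they cover $Q_J$, which takes $O(\log K)$ draws in expectation. Independently, choose $\theta$ uniformly in $[0,1/2)$. For a vertex $u$ of $H$, find the first $t$ with $d(u,Z_t\cup\bar Z_t)\le\theta$. Set $X(u)=1$ if $d(u,Z_t)\le\theta$, and $X(u)=-1$ if $d(u,\bar Z_t)\le\theta$; these cases exclude each other. If there is no such $t$, set $X(u)=0$. Then $X(\bar u)=-X(u)$, and $X$ does not vanish on $Q_J$.

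For an edge $e=uv$, fix a nearest point of $Q_J$ to each end. Let $t^*$ be the first time by which both points have been drawn, so that $\mathbb E\,t^*\le2/p_0$. Neither end can first come within distance $\theta$ of $Z_t\cup\bar Z_t$ after time $t^*$. Thus $X(u)$ and $X(v)$ are determined by comparing $\theta$ with their distances to $2t^*$ sets. Given the sets, each comparison distinguishes $u$ from $v$ with probability at most $2d_e$. Therefore $\Pr[X(u)\ne X(v)]\le8d_e/p_0$.

For $j\in J$, let $A_j\subseteq V'$ consist of the vertices whose copy in $G_j^+$ has $X=-1$. The cuts $A_j$ have expected total weight at most $80U/p_0$. Since $X((i,j))=-X((j,i))\ne0$, exactly one of $i\in A_j$ and $j\in A_i$ holds for distinct $i,j\in J$.

It remains to sort. The next proposition adapts [13, Lemmas 4 and 5] to allow vertices that are not terminals. QuickSort on tournaments was analyzed in [2], and identity (8) goes back to [3].

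**Proposition 3.3.** *Given such sets $A_j$, one can sample $x:V'\to\mathbb Z$ in time $K^{O(1)}|V'|$ so that no integer is the value of more than two members of $J$, and for all $u,v\in V'$,*
$$\mathbb E|x(u)-x(v)|\le|\{j\in J:A_j\text{ separates }u\text{ from }v\}|.$$

*Proof.* For distinct $i,j\in J$, write $i\to j$ if $i\in A_j$. For $R\subseteq J$, define $x_R:V'\to\{0,\dots,|R|\}$ recursively, starting from $x_\emptyset=0$. Choose a uniformly random pivot $q\in R$, and let $R^-=\{j\in R:j\to q\}$ and $R^+=\{j\in R:q\to j\}$. Set
$$x_R(v)=\begin{cases}x_{R^-}(v)&\text{if }v\in A_q,\\ |R^-|+1+x_{R^+}(v)&\text{otherwise.}\end{cases}$$
We take $x=x_J$. The arguments below are inductions on $|R|$.

First we show that
$$\mathbb E\,x_R(v)=|\{j\in R:v\notin A_j\}|. \tag{8}$$
Call this last set $D$. Given a pivot $q\in D$, the expectation is $|D|+|\{i\in R\setminus D:i\to q\}|$. Given $q\notin D$, it is $|D|-|\{j\in D:q\to j\}|$. Each arc from $R\setminus D$ to $D$ is counted once with each sign, so averaging over $q$ gives (8).

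By (8), the pivot $q$ always has $x_{R^-}(q)=|R^-|$ and $x_{R^+}(q)=0$. It follows that the terminal in position $a$ of the recursive order $R^-,q,R^+$ has value $a-1$ or $a$. So each value is taken at most twice on $J$.

Now fix $u,v$, and partition $R$ into $R_0,R_1,R_2$ according to the size of $A_j\cap\{u,v\}$. We may assume $u\ne v$, and we must show that $\mathbb E|x_R(u)-x_R(v)|\le|R_1|$. Condition on the pivot.

1. If $q\in R_0$, the expectation is at most $|R_1\cap R^+|=|R_1|-|\{j\in R_1:j\to q\}|$.

2. If $q\in R_2$, it is at most $|R_1\cap R^-|=|R_1|-|\{j\in R_1:q\to j\}|$.

3. If $q\in R_1$, say with $u\in A_q$ and $v\notin A_q$, then by (8) it equals
$$1+|\{j\in R^-:u\in A_j\}|+|\{j\in R^+:v\notin A_j\}|.$$
This is at most $|R_1|+|\{j\in R_2:j\to q\}|+|\{j\in R_0:q\to j\}|$.

Each arc from $R_1$ to $R_0$, and each arc from $R_2$ to $R_1$, is counted once with each sign. Averaging over $q$ proves the bound. $\square$

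Proposition 3.3 gives item 2 of Theorem 2.1, and $\mathbb E\operatorname{cost}(x)\le80U/p_0=O(\lambda K\sqrt{\log K})$. We repeat the rounding until $\operatorname{cost}(x)\le160U/p_0$, which takes at most two attempts in expectation and gives item 1. Apart from semidefinite programs and sampling on $K^{O(1)}$ points, the algorithm makes $K^{O(1)}$ calls to Proposition 3.1 and to shortest paths in $H$, a graph $2K$ times the size of $G'$. This gives the stated running time. $\square$
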